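# A Hybrid Algorithm with R-Quadratic Convergence at Singular Solutions of Subanalytic Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $F(x)=0$, where $F:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and subanalytic, for instance polynomial or real analytic. The residual is measured in a subanalytic norm, for instance a Euclidean or polyhedral one. We define a deterministic hybrid algorithm that combines linesearches with extrapolation along a regularized path and uses no derivative beyond $F'$. We prove that its iterates, whenever they are bounded, converge r-quadratically to a stationary point of the residual norm. No rank condition, error bound or isolation of the limit is assumed. If the residual norm has a bounded level set of positive level, the limit is a zero of $F$ for every starting point with sufficiently small residual. All but finitely many iterations use one matrix factorization and a number of evaluations bounded by a constant, which depends on the problem and on the initialization. Hence, in exact arithmetic, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. We also prove that the constant must depend on the problem: no deterministic method using a fixed number of derivatives attains a fixed order $\rho>1$ per evaluation on all analytic systems in two unknowns.

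**Key Words:** nonlinear systems, singular Jacobian, hybrid method, polyhedral norm, extrapolation, subanalytic function, global convergence, quadratic convergence.

**AMS subject classifications.** 65H10, 65K05, 65H20, 32B20

## 1. Introduction

This paper is about the speed with which one can solve

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and nothing is known about the rank of $F'$ at the solutions. As is usual in globalizations of Newton's method, we work with the problem

$$\textit{minimize}\quad f(x)=\|F(x)\|_a, \tag{1.2}$$

where $\|\ \|_a$ is a given norm.

El Hallabi (1994) [5] proposed for (1.2) a hybrid of trust region and linesearch techniques. Its accumulation points are stationary even if the Jacobian is singular. Convergence of the whole sequence and the quadratic rate, however, are obtained only at a nonsingular zero. We ask whether these two conclusions can be had with no regularity assumption on the limit. Smoothness alone is not enough: Sikorski and Trojan (1990) [16] showed that bisection is asymptotically almost optimal for $C^\infty$ functions with zeros of arbitrary multiplicity. We therefore assume that the data are subanalytic.

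Newton's method is typically only linearly convergent at a singular zero, and it may fail to converge; see Griewank and Osborne (1983) [8]. Three kinds of remedies are known.

The first assumes an error bound or a related rank condition. We refer to Yamashita and Fukushima (2001) [20], Facchinei, Fischer and Herrich (2014) [6], Zeng (2021) [21], and Lee and Wright (2026) [12]. Solutions may then be nonisolated, but the order to which the residual vanishes is restricted.

The second is deflation; see Lecerf (2002) [11], Leykin, Verschelde and Zhao (2006) [13], and Giusti and Yakoubsohn (2020) [7]. It restores local quadratic convergence at isolated complex zeros, and Hauenstein and Wampler (2013) [9] extended it to nonisolated zeros of polynomial systems. Deflation uses higher derivatives, and it must identify the ranks of a sequence of matrices at the zero being sought.

The third is extrapolation along a path in a fractional power of its parameter. This is the power series endgame of Morgan, Sommese and Wampler (1992) [14]. Stoer, Wechs and Mizuno (1998) [17] used a square root parameter to obtain superlinear convergence for degenerate linear complementarity problems, and Basu and Mohammad-Nezhad (2024) [1] studied such reparametrizations in semidefinite programming. Karapetyants, Kolmogorov and Zapata (2026) [10] recently gave a superlinear endgame for polynomial systems of corank one.

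Our algorithm is of the third kind. It takes fractional power extrapolation from [14], and the use of a generic base point from Chow, Mallet-Paret and Yorke (1978) [3]. We apply them to a smoothed form of (1.2), with acceptance tests that require no knowledge of the singularity. We prove that if $F$ and the norm are subanalytic and the iterates are bounded, then there are a stationary point $x_*$ and an index $k_*$ such that

$$|x_k-x_*|\le 2\cdot 2^{-2^{k-k_*}}\qquad (k\ge k_*). \tag{1.3}$$

Each iteration from $k_*$ on uses one $n\times n$ factorization and a bounded number of evaluations of $F$ and $F'$. The corank, the multiplicity and the shape of the solution set are arbitrary, and the residual at $x_*$ need not vanish. To our knowledge, no globally convergent method was known to have even a linear rate in this generality.

The result is asymptotic and assumes exact arithmetic. Both $k_*$ and the cost of an iteration depend on the problem. We show that the second dependence is unavoidable for deterministic methods.

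Section 2 contains the optimality conditions and the facts that we quote. The extrapolated hybrid algorithm (EHA) is defined in Section 3. Its global convergence is proved in Section 4, and Section 5 gives conditions under which it solves (1.1). The main result, estimate (1.3), is proved in Section 6. The lower bound is stated in Section 7 and proved in Appendix A. Section 8 contains concluding remarks.

## 2. Optimality Conditions and Subanalytic Functions

We write $|\cdot|$ for the Euclidean norm and the associated operator norms. It costs nothing to replace the norm in (1.2) by a convex function $h$, so we set $f=h\circ F$. The following hypotheses hold in Sections 2 to 6.

* **(H1)** $F:\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable and has a subanalytic graph.
* **(H2)** $h:\mathbb{R}^m\to\mathbb{R}$ is convex, is Lipschitz with constant $L_h$, and has a subanalytic graph. Moreover, $f$ is bounded below.

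Real analytic maps and semialgebraic $C^1$ maps satisfy (H1). Polyhedral norms and $\ell_r$-norms with rational $r\ge1$ satisfy (H2).

**DEFINITION 1.** *A point $x$ is stationary for $f$ if*

$$h(F(x))\le h(F(x)+F'(x)s)\qquad\forall s\in\mathbb{R}^n. \tag{2.1}$$

By convexity, this is equivalent to $f'(x;s)\ge0$ for all $s$, which is the definition in [5]. It holds if $F'(x)^Ty=0$ for some $y\in\partial h(F(x))$.

We smooth $h$ by its Moreau envelope

$$h_t(w)=\min_z\Big\{h(z)+\frac{|w-z|^2}{2t}\Big\},\qquad t>0.$$

Its standard properties are recalled in the next lemma.

**LEMMA 2.** [Rockafellar and Wets (1998) [15]]. *The function $h_t$ is continuously differentiable, and $h-L_h^2t/2\le h_t\le h$. If $y=\nabla h_t(w)$, then the minimum is attained at $w-ty$, and $y\in\partial h(w-ty)$. In particular, $|y|\le L_h$.*

When $h$ is a norm, $\nabla h_t(w)$ is the Euclidean projection of $w/t$ onto the dual unit ball. We assume that $h_t$ and $\nabla h_t$ can be evaluated.

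We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets and bounded subanalytic sets are definable. The class is closed under products, Boolean operations and projections, hence under composition, differentiation and taking infima. Thus $F$, $F'$, $h$ and $(w,t)\mapsto h_t(w)$ are definable when their arguments are restricted to balls and to $0<t<1$.

**LEMMA 3.** [van den Dries (1986) [18], van den Dries and Miller (1996) [19]].

*(i) Definable maps do not increase dimension. A definable subset of $\mathbb{R}^d$ has dimension less than $d$ if and only if it has measure zero, and it is then nowhere dense. If $W\subset\mathbb{R}^n\times\mathbb{R}$ is definable and $\dim W\le n$, then the points $a$ for which $\{t:(a,t)\in W\}$ is infinite form a definable set of dimension less than $n$.*

*(ii) A definable map on an open subset of $\mathbb{R}^d$ is $C^2$ outside a relatively closed definable set of dimension less than $d$.*

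*(iii) A definable set has finitely many connected components, and any two points of a component are joined in it by a continuous definable path. If a definable subset of $\mathbb{R}^n\times(0,1)$ has a finite section at every small $t$, then for small $t$ it is a finite union of graphs of definable functions of $t$.*

*(iv) If $\gamma:(0,t_1)\to\mathbb{R}^n$ is bounded and definable, then $\gamma(t)=\Gamma(t^{1/c})$ for small $t$, where $c$ is a positive integer and $\Gamma$ is analytic at $0$. Consequently, a definable function $\varphi:(0,t_1)\to\mathbb{R}$ either satisfies $\varphi(t)\le0$ for all small $t$, or satisfies $\varphi(t)\ge t^q$ for some $q$ and all small $t$.*

## 3. The Extrapolated Hybrid Algorithm

For a point $a\in\mathbb{R}^n$, called the *anchor*, and for $t>0$, we set

$$B_a(x,t)=h_t(F(x))+\frac t2|x-a|^2, \tag{3.1}$$

$$G_a(x,t)=\nabla_xB_a(x,t)=F'(x)^T\nabla h_t(F(x))+t(x-a). \tag{3.2}$$

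An *evaluation* means computing $F$ and $F'$ at one point. It gives $B_a$ and $G_a$ at that point.

The algorithm is given a starting point $x_0$ and a bounded sequence of anchors $a_1,a_2,\dots$. It maintains a parameter $t$ and an integer $p$, which is its current guess at the severity of the singularity.

**DEFINITION 4.** *A point $x$ is admissible for $(t,p)$ if, with $a=a_p$,*

$$|G_a(x,t)|\le t^p\qquad\text{and}\qquad B_a(x,t)\le B_a(x_0,t)+t^p. \tag{3.3}$$

The fast step samples the path $G_a=0$ very close to the current parameter $t$, and predicts its position at $t^2$.

**DEFINITION 5.** *Given a map $G$ and a triple $(x,t,p)$, let $\delta=t^p$ and $N=4p^2$. The extrapolated points $z_1,\dots,z_p$ are obtained as follows.*

*(a) Form the matrix $H$ with columns $[G(x+\delta e_l,t)-G(x,t)]/\delta$, $l=1,\dots,n$. If $H$ is singular, there are no extrapolated points.*

*(b) For $i=0,\dots,N-1$, set $\tau_i=t+i\delta$. Starting from $u=x$, perform $5N$ chord steps*

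$$u\leftarrow u-H^{-1}G(u,\tau_i),$$

*and call the result $u_i$.*

*(c) For $c=1,\dots,p$, let $P_c$ be the vector polynomial of degree less than $N$ with $P_c(\tau_i^{1/c})=u_i$ for all $i$. Set $z_c=P_c(t^{2/c})$.*

**Extrapolated Hybrid Algorithm (EHA)**

Set $t_0=1$ and $p_0=0$. Iteration $0$ consists of STEP 3 alone. Iteration $k\ge1$ is as follows.

**STEP 1.** Compute the extrapolated points for $G_{a_{p_k}}$ and $(x_k,t_k,p_k)$.

**STEP 2.** Look for the first $z_c$ that is admissible for $(t_k^2,p_k)$ and satisfies

$$|z_c-x_k|\le t_k^{1/p_k}. \tag{3.4}$$

If there is one, set $(x_{k+1},t_{k+1},p_{k+1})=(z_c,t_k^2,p_k)$ and end the iteration, which is called *successful*.

**STEP 3.** Set $t_{k+1}=t_k/2$ and $p_{k+1}=p_k+1$. Write $\phi=B_{a_{p_{k+1}}}(\cdot,t_{k+1})$. Let $x$ be $x_k$ if $\phi(x_k)\le\phi(x_0)$, and $x_0$ otherwise.

While $|\nabla\phi(x)|>t_{k+1}^{p_{k+1}}$, set $s=-\nabla\phi(x)/|\nabla\phi(x)|$, find the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

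$$\phi(x+\lambda s)\le\phi(x)-\tfrac12\lambda|\nabla\phi(x)|, \tag{3.5}$$

and replace $x$ by $x+\lambda s$. When the loop ends, set $x_{k+1}=x$.

We will consider constant sequences of anchors, and also sequences of the following kind.

**DEFINITION 6.** *The anchors are recurrent if there is a set, dense in some ball, each point of which occurs infinitely often in $\{a_p\}$.*

For example, one may list the grids $j^{-1}\mathbb{Z}^n\cap[-1,1]^n$, $j=1,2,\dots$, one after another. This choice does not depend on the problem.

**REMARK 3.1.** The only property of STEP 3 that we use is that it ends at an admissible point. Any trust region or linesearch method that does so may replace the loop.

## 4. Global Convergence for the EHA Algorithm

We first check that the algorithm is well defined.

**PROPOSITION 7.** *The loop in STEP 3 terminates. For every $k\ge1$, the point $x_k$ is admissible for $(t_k,p_k)$, and $t_k\le 2^{-k}\le2^{-p_k}$.*

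*Proof.* By (H2) and Lemma 2, $\phi$ is coercive. Hence $\nabla\phi$ is uniformly continuous on the set of points within distance one of the level set in which the loop starts. Let $\epsilon$ be the tolerance of the loop. There is $\lambda_0\in(0,1]$ such that $|\nabla\phi(x+\lambda s)-\nabla\phi(x)|\le\epsilon/2$ for $x$ in that level set, $|s|=1$ and $0\le\lambda\le\lambda_0$.

While $|\nabla\phi(x)|>\epsilon$, the mean value theorem gives (3.5) for every $\lambda\le\lambda_0$. Each pass therefore decreases $\phi$ by at least $\lambda_0\epsilon/4$, and the loop ends. It ends at an admissible point, because $\phi(x)\le\phi(x_0)$ throughout. The other assertions follow by induction from the updates. □

**THEOREM 8.** *For any bounded sequence of anchors, $\limsup_k f(x_k)\le f(x_0)$, and every accumulation point of $\{x_k\}$ is stationary. In particular, $\{x_k\}$ is bounded if $\{x:f(x)\le\ell\}$ is bounded for some $\ell>f(x_0)$.*

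*Proof.* Lemma 2 and (3.3) give, for $k\ge1$,

$$f(x_k)\le f(x_0)+t_k\big(1+\tfrac12L_h^2+\tfrac12|x_0-a_{p_k}|^2\big).$$

This proves the first and last assertions.

Let $y_k=\nabla h_{t_k}(F(x_k))$, and let $x_*$ be an accumulation point. Along a subsequence, $(x_k,y_k)\to(x_*,y_*)$. Since $y_k\in\partial h(F(x_k)-t_ky_k)$, we have $y_*\in\partial h(F(x_*))$. From (3.2) and (3.3) we get $F'(x_*)^Ty_*=0$. □

## 5. Convergence to a Solution of $F(x)=0$

When $h$ is a norm, (2.1) shows that a stationary point is a zero if and only if its linearized system is consistent [5, Lemma 4]. For subanalytic data there is also a criterion that involves only the starting point. It rests on a special case of the nonsmooth Sard theorem of Bolte, Daniilidis, Lewis and Shiota (2007) [4], whose short proof we include.

**LEMMA 9.** *The function $f$ takes finitely many values on the stationary points in a closed ball.*

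*Proof.* By convexity it suffices to require (2.1) for $|s|\le1$, so these points form a definable set. Let $\gamma$ be a continuous definable path in this set. By Lemma 3(ii), both $\gamma$ and $f\circ\gamma$ are differentiable at all but finitely many parameters. Since $f$ is locally Lipschitz, at such a parameter

$$(f\circ\gamma)'=f'(\gamma;\gamma')\ge0,\qquad -(f\circ\gamma)'=f'(\gamma;-\gamma')\ge0.$$

Thus $f\circ\gamma$ is constant, and Lemma 3(iii) completes the proof. □

**THEOREM 10.** *Let $h$ be a norm, and assume that $\{x:f(x)\le\ell\}$ is bounded for some $\ell>0$. Then there is $\ell_0>0$ with the following property. If $f(x_0)<\ell_0$, then $\{x_k\}$ is bounded and all its accumulation points solve (1.1).*

*Proof.* By Lemma 9, we can choose $\ell_0\in(0,\ell]$ such that no stationary point has its value in $(0,\ell_0)$. Now apply Theorem 8. □

**REMARK 5.1.** The set $\{x:f(x)<\ell_0\}$ is a neighborhood of the entire solution set. If zeros are sought in a ball $|x|\le R$, all level sets can be made bounded by appending the equation $\max(0,|x|^2-R^2)^2=0$. This preserves (H1).

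## 6. Convergence Rate of the EHA Algorithm

We now prove that only finitely many iterations are unsuccessful. The argument has three parts. For most anchors, the zeros of $G_a$ with small $t>0$ are nonsingular, however singular their limits may be. Their conditioning then deteriorates at most like a power of $t$. Finally, extrapolation of sufficiently high order overcomes any such power.

**DEFINITION 11.** *An anchor $a$ is regular for the radius $R$ if the following holds for all small $t>0$. Whenever $|x|\le R$ and $G_a(x,t)=0$, the map $G_a$ is $C^2$ near $(x,t)$ and $\partial_xG_a(x,t)$ is nonsingular.*

**LEMMA 12.** *For each $R$, the anchors that are not regular for $R$ lie in a nowhere dense set of measure zero.*

*Proof.* We have $G_a=t(A-a)$, where

$$A(x,t)=x+t^{-1}F'(x)^T\nabla h_t(F(x))$$

is definable on $\Omega=\{|x|<R+1\}\times(0,1)$. By Lemma 3(ii), $A$ is $C^2$ outside a relatively closed definable set $Z_1$ with $\dim Z_1\le n$. Let $Z_2$ be the set of points of $\Omega\setminus Z_1$ at which $\partial_xA$ is singular.

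Let $W$ be the image of $Z_1\cup Z_2$ under the map $(x,t)\mapsto(A(x,t),t)$. The image of $Z_1$ has dimension at most $n$. The image of $Z_2$ consists of critical values of this map, so it has measure zero by Sard's theorem. Hence $\dim W\le n$.

By Lemma 3(i), the set $\{t:(a,t)\in W\}$ is finite for every $a$ outside a definable set of dimension less than $n$. Every such $a$ is regular for $R$. □

The next two results apply to any definable map $G$ from an open subset of $\mathbb{R}^n\times(0,1)$ into $\mathbb{R}^n$. A *regular branch* of $G$ is a bounded definable curve $\gamma$ such that, for all small $t>0$, we have $G(\gamma(t),t)=0$, the map $G$ is $C^2$ near $(\gamma(t),t)$, and $J(t)=\partial_xG(\gamma(t),t)$ is nonsingular. Nothing is required at $t=0$.

**LEMMA 13.** *Let $\gamma$ be a regular branch of $G$. For every sufficiently large integer $q\ge2$, the following holds for all small $t$. The map $G$ is $C^2$ on the closed ball of radius $t^q$ about $(\gamma(t),t)$, and on that ball*

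$$|G'|\le t^{-q},\qquad|G''|\le t^{-q},\qquad|J(t)^{-1}|\le t^{-q}. \tag{6.1}$$

*Here $G'$ and $G''$ are derivatives with respect to all $n+1$ variables.*

*Proof.* The points near which $G$ is defined and $C^2$ form an open definable set. Let $r(t)$ be the smaller of $1$ and half the distance from $(\gamma(t),t)$ to its complement. Let $M(t)$ be the maximum of $1+|G'|+|G''|+|J(t)^{-1}|$ on the closed ball of radius $r(t)$ about that point. The functions $r$ and $1/M$ are positive and definable, so Lemma 3(iv) applies to both. □

**PROPOSITION 14.** *Let $\gamma(t)=\Gamma(t^{1/c})$ be a regular branch of $G$, with $\Gamma$ analytic at $0$, and let $q$ be as in Lemma 13. There is $p_*\ge c$ with the following property. Assume that*

$$p\ge p_*,\qquad 0<t\le2^{-p},\qquad|x-\gamma(t)|\le t^{2q},\qquad|G(x,t)|\le t^p. \tag{6.2}$$

*Then the extrapolated points exist, and*

$$|x-\gamma(t)|\le2t^{p-q},\qquad|z_c-\gamma(t^2)|\le t^{3p}, \tag{6.3}$$

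$$|G(z_c,t^2)|\le t^{2p},\qquad|z_c-x|\le t^{1/p}. \tag{6.4}$$

*Proof.* All inequalities below are asserted for $p$ sufficiently large, uniformly in $0<t\le2^{-p}$. In particular, $t$ is as small as we wish, $p\ge2c$, and $N=4p^2\le2^p\le1/t$. We write $J=J(t)$.

*The current point.* By Taylor's theorem, (6.1) and (6.2),

$$|G(x,t)|\ge t^q|x-\gamma(t)|-\tfrac12t^{-q}|x-\gamma(t)|^2\ge\tfrac12t^q|x-\gamma(t)|.$$

This gives the first inequality in (6.3).

*The chord steps.* We have $0\le\tau_i-t\le N\delta\le t^{p-1}$. The representation of $\gamma$ gives $|\gamma'(\tau)|\le1/\tau$ for small $\tau$. Hence

$$|\gamma(\tau_i)-\gamma(t)|\le t^{p-2}\le t^{p-q}.$$

Let $X_i$ be the closed ball of radius $3t^{p-q}$ about $\gamma(\tau_i)$. It contains $x$. The points $(u,\tau_i)$ with $u\in X_i$, and the points $(x+\theta\delta e_l,t)$ with $0\le\theta\le1$, lie within $5t^{p-q}\le t^q$ of $(\gamma(t),t)$. At all these points, (6.1) gives $|\partial_xG-J|\le5t^{p-2q}$.

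It follows that $|H-J|\le5\sqrt n\,t^{p-2q}\le t^q/2$. Thus $H$ is nonsingular and $|H^{-1}|\le2t^{-q}$. For $u\in X_i$ we obtain

$$|I-H^{-1}\partial_xG(u,\tau_i)|\le10(1+\sqrt n)\,t^{p-3q}\le\delta^{1/2}.$$

The chord map fixes the center of $X_i$, so it maps $X_i$ into itself and contracts by the factor $\delta^{1/2}$. Therefore

$$|u_i-\gamma(\tau_i)|\le\delta^{5N/2}. \tag{6.5}$$

*Propagation of the sampling errors.* Put $s_i=\tau_i^{1/c}$ and $\sigma=t^{2/c}$. These numbers lie in $[0,(2t)^{1/c}]\subset[0,1]$. The derivative of $\tau^{1/c}$ is at least $1/c$ on $(0,1]$, so the nodes $s_i$ are at least $\delta/c$ apart. The absolute values of their Lagrange basis polynomials at $\sigma$ therefore have sum at most

$$N(c/\delta)^{N-1}\le\delta^{-2N}.$$

Let $P$ interpolate the exact values $\Gamma(s_i)=\gamma(\tau_i)$. By (6.5),

$$|z_c-P(\sigma)|\le\delta^{N/2}\le t^{4p}. \tag{6.6}$$

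*The interpolation error.* Choose $r$ and $M$, independent of $p$ and $t$, such that $\Gamma$ is holomorphic and bounded by $M$ on a neighborhood of the complex disk $|\zeta|\le2r$. Hermite's formula reads

$$\Gamma(\sigma)-P(\sigma)=\frac1{2\pi \mathrm{i}}\oint_{|\zeta|=2r}\frac{\Gamma(\zeta)}{\zeta-\sigma}\prod_{i=0}^{N-1}\frac{\sigma-s_i}{\zeta-s_i}\,d\zeta.$$

For small $t$ we have $(2t)^{1/c}/r\le t^{1/(2c)}\le t^{1/p}$. Every denominator then has modulus at least $r$, and

$$|\Gamma(\sigma)-P(\sigma)|\le2Mt^{N/p}=2Mt^{4p}. \tag{6.7}$$

Since $\Gamma(\sigma)=\gamma(t^2)$, the second inequality in (6.3) follows from (6.6) and (6.7).

*The new point.* Lemma 13 at the parameter $t^2$ gives $|G(z_c,t^2)|\le t^{3p-2q}\le t^{2p}$. Finally, with a constant $C$ that depends only on $\Gamma$,

$$|z_c-x|\le t^{3p}+|\gamma(t^2)-\gamma(t)|+2t^{p-q}\le Ct^{1/c}\le t^{1/(2c)}\le t^{1/p}.\qquad\square$$

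**REMARK 6.1.** The pair $(z_c,t^2)$ again satisfies (6.2). With $c$ and $p$ as in the proposition, repeating the step is therefore an r-quadratically convergent endgame along any regular branch of a definable homotopy, whatever the corank at the endpoint.

We return to $G_a$, and show that admissibility alone guarantees success.

**PROPOSITION 15.** *Let $a$ be regular for the radius $R$. There is $\bar p$ such that iteration $k$ is successful whenever $p_k\ge\bar p$, $a_{p_k}=a$ and $|x_k|\le R$.*

*Proof.* We drop the subscript $a$. For small $t$, the zeros of $G(\cdot,t)$ in the ball $|x|\le R$ are isolated, hence finite in number. By Lemma 3(iii), they form finitely many regular branches $\gamma_j$, possibly none. Choose one $q$ that satisfies Lemma 13 for all of them. Define

$$\mu(t)=\min\Big(\{1\}\cup\big\{|G(x,t)|:\ |x|\le R,\ |x-\gamma_j(t)|\ge t^{2q}\ \ \forall j\big\}\Big),$$

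$$\varphi_j(t)=B(\gamma_j(t),t)-B(x_0,t).$$

These functions are definable, and $\mu$ is positive by compactness. By Lemma 3(iv), there are $q'$ and $t'>0$ such that $\mu(t)\ge t^{q'}$ on $(0,t')$ and, for each $j$,

$$\text{either }\ \varphi_j(t)\le0\ \text{ on }(0,t'),\qquad\text{or }\ \varphi_j(t)\ge t^{q'}\ \text{ on }(0,t'). \tag{6.8}$$

Moreover, $\nabla_xB=G$ vanishes on the branches. Hence (6.1) gives, for small $t$,

$$|B(x,t)-B(\gamma_j(t),t)|\le\tfrac12t^{-q}|x-\gamma_j(t)|^2\qquad\text{if }|x-\gamma_j(t)|\le t^q. \tag{6.9}$$

Now let $(x,t,p)=(x_k,t_k,p_k)$ with $p$ large, and recall that $t\le2^{-p}$. Since $|G(x,t)|\le t^p<\mu(t)$, there is $j$ with $|x-\gamma_j(t)|<t^{2q}$. Proposition 14 applies to this branch. It provides an extrapolated point $z_c$ that satisfies (3.4) and the first admissibility condition for $(t^2,p)$.

It remains to check the second condition. By (3.3), (6.3) and (6.9),

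$$\varphi_j(t)\le t^p+2t^{2p-3q}<t^{q'}.$$

So the first alternative in (6.8) holds, and $\varphi_j(t^2)\le0$. Using (6.3) and (6.9) at the parameter $t^2$, we get

$$B(z_c,t^2)\le B(x_0,t^2)+\tfrac12t^{6p-2q}\le B(x_0,t^2)+t^{2p}.$$

Thus at least one extrapolated point passes the tests of STEP 2. □

We can now prove the main result.

**THEOREM 16.** *Assume (H1) and (H2), and let $x_0$ be arbitrary. Assume also one of the following.*

*(i) The anchors are recurrent and $\{x_k\}$ is bounded.*

*(ii) All anchors equal a point $a$ outside a certain set of measure zero, which depends only on $F$ and $h$, and $\{x_k\}$ has an accumulation point.*

*Then there is $k_*$ such that all iterations $k\ge k_*$ are successful. The sequence $\{x_k\}$ converges to a stationary point $x_*$ with $f(x_*)\le f(x_0)$, and*

$$|x_k-x_*|\le2\cdot2^{-2^{k-k_*}}\qquad\forall k\ge k_*. \tag{6.10}$$

*With $p=p_{k_*}$, each of these iterations uses one factorization of an $n\times n$ matrix, $80p^4$ solves with its factors, and at most $n+82p^4$ evaluations.*

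*Proof.* Put $\theta_k=t_k^{1/p_k}$, so that $\theta_k\le1/2$ for $k\ge1$. A successful iteration satisfies

$$|x_{k+1}-x_k|\le\theta_k,\qquad\theta_{k+1}=\theta_k^2. \tag{6.11}$$

A run of successful iterations beginning at $k$ therefore has total length at most $2\theta_k\le1$.

Suppose that infinitely many iterations are unsuccessful. Then $p_k$ tends to infinity and takes every positive integer value. We claim that there are an integer $R$ and an anchor $a$, regular for $R+1$, such that

$$|x_k|\le R\quad\text{and}\quad a_{p_k}=a\qquad\text{for infinitely many }k. \tag{6.12}$$

In case (i), let $R$ bound the iterates. The exceptional set of Lemma 12 is nowhere dense, so one of the infinitely recurring anchors is regular for $R+1$. In case (ii), we exclude the union of the exceptional sets for all integer radii, and let $R$ bound a subsequence. This proves the claim.

Let $\bar p$ be given by Proposition 15 for $a$ and $R+1$. Choose $k$ as in (6.12) with $p_k\ge\bar p$. Iteration $k$ is successful. Successful iterations change neither $p$ nor the anchor, and a run of them beginning at $x_k$ stays in the ball of radius $R+1$. By induction, all later iterations are successful, which is a contradiction.

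Hence (6.11) holds from some $k_*$ on. The sequence converges, and $|x_k-x_*|\le2\theta_k$ gives (6.10). The properties of $x_*$ follow from Theorem 8. A successful iteration uses $n+1$ evaluations for $H$, $5N^2=80p^4$ for the chord steps, and at most $p$ for STEP 2. □

**COROLLARY 17.** *Let $F$ satisfy (H1), and let $\|\ \|_a$ be a subanalytic norm such that $\{x:\|F(x)\|_a\le\ell\}$ is bounded for some $\ell>0$. Let the anchors be recurrent. Then there is $\ell_0>0$ such that, for every $x_0$ with $\|F(x_0)\|_a<\ell_0$, the iterates converge r-quadratically to a zero $x_*$ of $F$. For each such run, the number of evaluations needed to obtain $|x_k-x_*|\le\varepsilon$ and $\|F(x_k)\|_a\le\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Combine Theorems 10 and 16. The iterations before $k_*$ use finitely many evaluations by Proposition 7, and $F$ is locally Lipschitz. □

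**REMARK 6.2.** Theorem 16 does not require $h$ to be a norm. With $m=1$ and $h(w)=w$, it applies to the minimization of any subanalytic $C^1$ function that is bounded below. With $h(w)=w_1+\kappa\sum_{i\ge2}\max(0,w_i)$ and $\kappa>0$, it applies to the $\ell_1$ penalty function of an analytic nonlinear program, if that function is bounded below. In both cases no second order or strict complementarity condition is needed.

## 7. The Order per Evaluation Cannot Be Uniform

Counted per evaluation, Theorem 16 gives an r-order of at least $2^{1/(n+82p^4)}$. This exceeds one, but it depends on the problem. For one analytic equation in one unknown such dependence can be avoided locally, since $F/F'$ has a simple zero whatever the multiplicity of the zero of $F$. The next theorem shows that no device of this kind exists in two unknowns.

**THEOREM 18.** *Let $\nu\ge2$ be an even integer and let $\rho>1$. Consider any deterministic method that chooses points $z_1,z_2,\dots\in\mathbb{R}^2$, each as a function of the derivatives of $F$ of orders $0,\dots,\nu-1$ at the preceding points. There is a real analytic $F:\mathbb{R}^2\to\mathbb{R}^2$ with the following properties.*

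*(i) $F$ has exactly one zero $z_*$. It is the only stationary point of $f=\|F\|_a$, and $\{z:f(z)\le\ell\}$ is bounded for some $\ell>f(0)$.*

*(ii) $|z_k-z_*|\ge\exp(-\rho^k)$ for all sufficiently large $k$.*

The proof is given in Appendix A. By (i) and Theorems 8 and 16, the EHA algorithm with recurrent anchors, started at the origin, solves each of these systems r-quadratically.

Suppose that a deterministic method did the same with at most $M$ evaluations in every late iteration, where $M$ is independent of $F$. After increasing $M$ by one, we may assume that it evaluates $F$ at its iterates. This contradicts (ii) when $\rho^M<2$. The cost of an iteration in Theorem 16 must therefore depend on $F$, even if a fixed number of higher derivatives is available.

## 8. Summary and Concluding Remarks

For subanalytic data, we have shown that convergence of the whole sequence and an r-quadratic rate can both be obtained without any regularity assumption on the limit. With recurrent anchors, bounded iterates suffice. With almost every constant anchor, one accumulation point suffices. The price of a singularity is a finite initial phase and a constant factor in the cost of an iteration. Theorem 18 shows that no deterministic method with a fixed number of derivatives can make this factor uniform.

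We have not bounded the length of the initial phase, and we have not tried to optimize the constants. The samples in (6.5) are computed to accuracy $t^{10p^3}$, so the algorithm as stated would need multiple precision arithmetic. We make no claim about its practical efficiency. From a remote starting point the limit may be a stationary point that is not a zero, as in [5]. The best order per evaluation for a given type of singularity remains to be determined.

## 9. Appendix A

We prove Theorem 18. As in Brent, Winograd and Wolfe (1973) [2], we modify the function repeatedly without changing the answers already given. The additional idea is to hide the zero in a very flat valley. Evaluations close to the zero reveal little about its position along the valley until the valley floor has been located very accurately.

**The family of systems.** Choose an integer $L\ge2$ with $(9\nu L^2)^{1/L}<\rho$, and set

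$$Q=(2\nu L)^L,\qquad d=6\nu LQ,\qquad\epsilon_0=\frac{2^{-d}}{10},\qquad\delta_0=\frac{\epsilon_0}{100L^2},\qquad\delta_{b+1}=\delta_b^{9\nu L^2}.$$

Let $S=[-1,1]^2$ and $D=\{(u,v)\in\mathbb{C}^2:|u|\le2,\ |v|\le2\}$. We consider functions that are continuous on $D$, holomorphic in its interior, and real at real points. In this appendix $\|\cdot\|$ is the maximum modulus on $D$.

An *instance* is a pair of such functions $U(u)$, $V(u,v)$ with $\|U-u\|\le\epsilon_0$ and $\|V-v\|\le\epsilon_0$. It defines

$$\Phi=V^2+U^{2d},\qquad F(x_1,x_2)=\big(\Phi(\tanh x_1,\tanh x_2),\,0\big).$$

By Cauchy's estimates, $|U'-1|$, $|\partial_uV|$ and $|\partial_vV-1|$ are at most $1/10$ on the unit polydisk. Hence $U$ has one zero $r$ in $[-1,1]$, with $|r|\le1/10$, and $|U(u)|\le2|u-r|$ for complex $|u|\le1$. Also, $V$ is Lipschitz on $S$ with constant $2$.

The function $\Phi$ has exactly one zero in $S$, and it is an interior point. There is no other critical point, because $\nabla U$ and $\nabla V$ are independent. Finally, $\Phi\ge0.9^{2d}>2\epsilon_0^2\ge\Phi(0,0)$ on the boundary of $S$. Thus every instance satisfies (i).

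The derivatives of $F$ are determined by those of $\Phi$, and $\tanh$ does not increase distances. It therefore suffices to prove (ii) for a method that queries $\Phi$ at points $z_j=(u_j,v_j)\in S$.

We answer the queries in blocks of $L$. At the start of block $b=0,1,\dots$, we hold an instance that agrees with all earlier answers and satisfies

$$\prod_{j\le bL}\frac{|u-u_j|}{5}\ge\delta_b\qquad\text{for all real }u\text{ with }|u-r|\le\delta_b. \tag{9.1}$$

Initially $U=u$, $V=v$, and the product is empty. Block $b$ will change $U$ and $V$ by at most $(L+3)\delta_b$ in norm. These changes add up to less than $\epsilon_0$, so every pair that we construct is an instance. We now describe one block, writing $\delta=\delta_b$.

**Answering the queries.** Call the $i$th query $(u,v)$ of the block *near* if $|u-r|\le\delta/i$, and *far* otherwise. Put $\eta_0=\delta$ and $\eta_i=\eta_{i-1}^{2\nu L}$. We arrange that, after $i$ queries, $|V|\ge\eta_i$ at all near queries of the block.

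A far query is answered without change. So is a near query within $\eta_{i-1}/4$ of an earlier near query of the block, since $|V|\ge\eta_{i-1}/2\ge\eta_i$ there.

For any other near query $z$, form the polynomial

$$\Pi(u,v)=\prod_j\Big(\frac{(u-u_j)^2+(v-v_j)^2}{25}\Big)^{\nu/2},$$

where $j$ runs over all earlier queries. We have $\|\Pi\|\le1$. The point $z$ is at distance at least $\eta_{i-1}/4$ from the earlier near queries of the block, and at least $\delta/L^2$ from the earlier far ones. Together with (9.1), this gives

$$\delta\,\Pi(z)\ge\delta^{1+\nu}\,\eta_{i-1}^{2\nu(L-1)}\ge\eta_i.$$

Before answering, replace $V$ by $V\pm\delta\Pi$, with the sign chosen so that $|V(z)|\ge\eta_i$. Since $\Pi$ vanishes to order $\nu$ at the earlier queries, the earlier answers and the values of $V$ there are unchanged.

After $L$ queries, $V$ has changed by at most $L\delta$, and $|V|\ge\eta=\delta^Q$ at all near queries.

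**Moving the zero.** Let

$$\omega(u)=\prod_j\Big(\frac{u-u_j}{5}\Big)^\nu,$$

where $j$ runs over the queries of earlier blocks and the far queries of this block. Then $\|\omega\|\le1$. Far queries satisfy $|u_j-r|>\delta/L$. By (9.1), it follows that $\omega(u)\ge\delta^{3\nu L}$ for real $u$ with $|u-r|\le\delta/(2L)$.

Put $w=\delta^{4\nu L}$. There are at most $L$ near queries, so we can choose $\tilde r\in[r-w,r+w]$ at distance at least $w/(2L)$ from all their first coordinates. Set

$$\tilde U=U+\lambda\omega,\qquad\lambda=-U(\tilde r)/\omega(\tilde r).$$

Then $\tilde U(\tilde r)=0$ and $|\lambda|\le2\delta^{\nu L}\le\delta$.

If $u$ is real and $|u-\tilde r|\le\delta_{b+1}$, then $|u-r|\le2w\le\delta/(2L)$, and $|u-u_j|/5\ge w^2$ for every query of this block. The product over all queries so far is therefore at least $\delta w^{2L}\ge\delta_{b+1}$. This is (9.1) for the next block.

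**Restoring the answers.** We have

$$\tilde U^{2d}-U^{2d}=\omega E,\qquad E=\lambda\sum_{l=0}^{2d-1}\tilde U^{\,l}\,U^{2d-1-l}.$$

On the complex circle $|u-r|=2\delta$, both $|U|$ and $|\tilde U|$ are at most $5\delta$. Hence $|E|\le(10\delta)^{2d}\le\delta^d$ there.

List the first coordinate of each near query $\nu$ times, and let $P$ be the Hermite interpolation polynomial of $E$ at these nodes. If there are none, let $P=0$. There are at most $\nu L$ nodes, all within $\delta$ of $r$. By Cauchy's formula on the circle, a divided difference of $E$ of order $l$ has modulus at most $2\delta^{d-l}$. Newton's form of $P$ then gives

$$\|P\|\le2\delta^d\sum_{l<\nu L}(3/\delta)^l\le\delta^{d-2\nu L}. \tag{9.2}$$

Define polynomials $\Psi$ and $T$ by

$$\Psi(s)=\prod_{j\ \text{near}}\Big(1-\frac{s^2}{V(z_j)^2}\Big)^\nu=1-s^2T(s).$$

On $|s|=3$ we have $|\Psi|\le(10/\eta^2)^{\nu L}$. By the maximum principle, $|T(s)|\le\eta^{-3\nu L}$ for $|s|\le3$. Since $\|V\|\le3$, inequality (9.2) and the choice of $d$ give

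$$\|\omega P\,T(V)\|\le\delta^{d-2\nu L-3\nu LQ}\le\delta.$$

We may therefore define, with the principal square root,

$$\tilde V=V\sqrt{1-\omega P\,T(V)},$$

and we have $\|\tilde V-V\|\le3\delta$. The new function $\tilde\Phi=\tilde V^2+\tilde U^{2d}$ satisfies

$$\tilde\Phi-\Phi=\omega\,\big[(E-P)+P\,\Psi(V)\big]. \tag{9.3}$$

The factor $\omega$ vanishes to order $\nu$ at the far queries and at those of earlier blocks. Both $E-P$ and $\Psi(V)$ vanish to order $\nu$ at the near queries. By (9.3), the instance $(\tilde U,\tilde V)$ agrees with every answer given so far. This completes the block.

**Passing to the limit.** The instances converge uniformly on $D$, so their derivatives converge on $S$. The limit is an instance that agrees with all the answers. The method, applied to it, generates exactly the points $z_k$.

Let $r_b$ be the zero of $U$ at the start of block $b$, and let $r_\infty=\lim r_b$. Then $r_\infty$ is the first coordinate of the zero of the limit function $\Phi$, and

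$$|r_\infty-r_b|\le\sum_{b'\ge b}\delta_{b'}^{4\nu L}\le\delta_b.$$

Apply (9.1) at $u=r_\infty$. Every factor is at most one, so every factor is at least $\delta_b$. With $b=\lceil k/L\rceil$ we obtain

$$|u_k-r_\infty|\ge\delta_0^{\,(9\nu L^2)^{\lceil k/L\rceil}}.$$

By the choice of $L$, the right side exceeds $\exp(-\rho^k)$ for all sufficiently large $k$. □
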